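# One Decoding for All Metrics: Optimal Metric-Agnostic Decision Rules for Hierarchical Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes-optimal prediction of a hierarchical classifier depends on the evaluation metric, yet one prediction often has to serve users with different metrics. We determine the exact price of decoding without knowing the metric. We consider all hierarchically reasonable metrics that are distances, including the tree distance, Wu–Palmer and Zhao losses. When candidates are nodes, we give a linear-time randomized rule whose risk is at most $\rho^\star=1.6510\ldots$ times the Bayes risk, for all these metrics at once and on every hierarchy. Here $\rho^\star=1+\frac1{2(1-\theta)}$, where $\theta\in(0,\frac12)$ solves $2\theta=e^{\theta-1}$. No rule achieves a smaller constant. The optimal deterministic constant is $2$, attained by Majority decoding. When candidates are subsets of nodes, Majority is optimal even among randomized rules, and its exact factor for the loss $1-\mathrm{hF}_\beta$ is $2+\beta^2$ for $\beta\ge1$.

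## 1. Introduction

A species recognition system stores one label for each photograph. The label may later be read by an ecologist who counts families, a specialist of a single genus, and an agency that tracks one invasive species. They agree that moving away from the true class in the taxonomy makes a prediction worse. They disagree on how much worse, and the system cannot consult them in advance.

Plaud et al. (2025) formalize such agreement through *hierarchically reasonable* metrics, and compute the optimal prediction for each of them. Their experiments show that a fixed heuristic falls behind the metric-specific optimum, especially on ambiguous inputs. This raises a converse question: **if one prediction must serve all reasonable metrics, how close can it stay to all of their optima?**

**Contributions.** We introduce the universal ratio of a decision rule, its worst risk relative to the Bayes risk over all reasonable distances (Section 3). We reduce this infinite family of metrics to two linear inequalities per edge, and determine the optimal ratio for leaf, node and subset predictions (Section 4). The main result is the exact constant $\rho^\star$ for nodes (Theorems 4.4 and 4.5). Finally, we show that the guarantee remains multiplicative when probabilities are only estimated (Section 5).

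## 2. Related work

Optimal hierarchical decoding has been studied for a given metric. Majority decoding is optimal for the tree distance (Ramaswamy et al., 2015), because it is a median of the tree for any edge lengths (Goldman, 1971). Plaud et al. (2025) treat reasonable metrics and $\mathrm{hF}_\beta$ scores. The regret of decoding for one metric and being evaluated on another is known for particular pairs of multi-label metrics (Waegeman et al., 2014; De Waele et al., 2026). Omnipredictors (Gopalan et al., 2022) serve many losses, but choose the action after the loss is revealed.

The closest work concerns metric distortion in voting (Anshelevich et al., 2018). Viewing leaves as voters, reasonableness says that preferences are single-peaked on a tree (Demange, 1982). Each voter is also at distance zero from her favorite candidate, which is the $0$-decisive case of Anshelevich and Postl (2017). In that case Gkatzelis et al. (2020) obtain the factor $2$ deterministically from full rankings. From top choices alone, they obtain the optimal randomized factor $2-2/m$ for $m$ candidates. Our leaf result recovers their randomized rule, and our upper bound of $2$ for Majority is of the same standard kind. We show that the tree brings the randomized factor strictly below $2$, without full rankings, and we find its exact value.

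The proof of Lemma 4.1 adapts the biased metrics of Charikar and Ramakrishnan (2022) and their level-set form (Charikar et al., 2024). Sun and Zhu (2026) give a related reduction for top-two ballots. Recent bounds for unrestricted elections (Shah, 2026) necessarily exceed $2.11$, so they do not imply ours.

## 3. Problem formulation

**Hierarchy.** Let $\mathcal T$ be a finite tree with nodes $\mathcal N$, root $\mathbf r$ and leaves $\mathcal L$, where $K=|\mathcal L|\ge2$. A node $n$ has parent $\pi(n)$, leaf descendants $\mathcal L(n)$ and inclusive ancestors $\mathcal A(n)$. We write $[n,n']$ for the path between two nodes, endpoints included.

**Model.** We are given the posterior $p\in\Delta(\mathcal L)$ of one input, and put $p(n)=\sum_{l\in\mathcal L(n)}p(l)$. For a candidate set $\mathcal H$ and a metric $C:\mathcal H\times\mathcal L\to\mathbb R$, the risk and the Bayes risk are
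$$R_C(h)=\sum_{l}p(l)\,C(h,l),\qquad R_C^*=\min_{h\in\mathcal H}R_C(h).$$
For a distribution $q\in\Delta(\mathcal H)$, put $R_C(q)=\sum_hq(h)R_C(h)$.

**Definition 3.1 (Reasonable distance).** A metric $C:\mathcal N\times\mathcal L\to\mathbb R$ is *reasonable* if, for all $n\ne\mathbf r$, we have $C(n,l)\le C(\pi(n),l)$ for $l\in\mathcal L(n)$ and $C(n,l)\ge C(\pi(n),l)$ otherwise. Equivalently,
$$h\in[l,h']\ \Longrightarrow\ C(h,l)\le C(h',l).\tag{1}$$
It is a *reasonable distance* if it is also the restriction of a pseudometric on $\mathcal N$.

**Remark.** Plaud et al. require strict inequalities. Adding $\varepsilon$ times the tree distance makes them strict, and letting $\varepsilon\to0$ shows that the two conventions give the same ratios.

**Proposition 3.2.** *The tree distance is a reasonable distance. So are one minus the Wu–Palmer similarity, one minus the Zhao similarity, and $1-\mathrm{hF}_1$ on single nodes.*

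Definitions and the proof are in Appendix B.

### 3.1. Metric-agnostic decoding

A metric-agnostic rule maps $(\mathcal T,p)$ to a distribution $q\in\Delta(\mathcal H)$.

**Definition 3.3 (Universal ratio).** The universal ratio $\rho(q\mid p)$ is the least $\rho\ge1$ such that $R_C(q)\le\rho R_C^*$ for every reasonable distance $C$. It is infinite if there is no such $\rho$.

A bound valid for every $p$ can be integrated over inputs. It then bounds the overall decoding cost, even if the metric changes from one input to the next.

## 4. Optimal metric-agnostic decoding strategies

The *weight* of a set of nodes is $w(S)=\sum_{l\in S\cap\mathcal L}p(l)$. Thus $w(h):=w(\{h\})$ is zero for an internal node. The *Majority node* $m$ is the deepest node with $p(m)>\frac12$. Every component of $\mathcal T-m$ has weight at most $\frac12$.

A *branch* is one of the two components left by deleting an edge. For a branch $S$ and $h\in S$, let $a_S(h)$ be the weight of the component of $\mathcal T-h$ containing $\mathcal N\setminus S$. The *load* of $S$ is
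$$\Phi_q(S)=\sum_{h\in S}q(h)\big(a_S(h)-w(h)\big).$$

**Lemma 4.1.** *Let $\mathcal H=\mathcal N$ and $\kappa\ge0$. Then $\rho(q\mid p)\le1+\kappa$ if and only if $\Phi_q(S)\le\kappa\,w(S)$ for every branch $S$.*

The proof is in Appendix C.1. It shows that the hardest users are specialists, who make distinctions inside one branch and merge everything else. In particular, the best $q$ for a given input solves a linear program with $2|\mathcal N|-2$ load constraints.

### 4.1. Leaf candidate set

When only leaves may be predicted, the hierarchy does not help.

**Proposition 4.2.** *For $\mathcal H=\mathcal L$ and every hierarchy, the optimal worst-case ratio is $K-1$ for deterministic rules and $2-2/K$ for randomized rules.*

The optimal rules are argmax and the SmartDictatorship rule of Gkatzelis et al. (2020). The proof is in Appendix C.2.

### 4.2. Node candidate set

#### 4.2.1. Applications to specific decodings

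**Proposition 4.3.** *Let $a(h)$ be the largest weight of a component of $\mathcal T-h$. Then*
$$\rho(h\mid p)=\frac1{1-a(h)}\ \text{ for internal }h,\qquad \rho(l\mid p)=\max\Big\{1,\frac{1-p(l)}{p(l)}\Big\}\ \text{ for a leaf }l.$$
*For every $p$, either Majority or argmax is a best deterministic prediction. Majority has ratio at most $2$, and no deterministic rule has a smaller worst-case ratio.*

The proof is in Appendix C.2.

Majority is the only one of the eight heuristics compared by Plaud et al. with a bounded ratio. Take a star with $p(l_1)=1/\sqrt{\ln K}$ and the remaining mass uniform. For large $K$, the other seven all return $l_1$ (for any fixed value of the Darts parameter), so their ratio is $\sqrt{\ln K}-1$. The Bayes-optimal Wu–Palmer and Zhao decodings return $l_1$ too.

#### 4.2.2. General algorithm

Let $\theta\in(0,\frac12)$ be the unique solution of $\ln\frac1{2\theta}=1-\theta$, and put
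$$\lambda=\frac1{2(1-\theta)},\qquad\gamma=\frac\lambda{1+\lambda},\qquad\rho^\star=1+\lambda .$$
The increasing function $\ln(2t)+1-t$ changes sign between $0.231$ and $0.232$. Hence $0.65<\lambda<0.66$ and $0.394<\gamma<0.395$. By the definition of $\theta$, the function $2\lambda/t$ is a probability density on $[\theta,\frac12]$.

Our rule walks away from the Majority node in one of the two heaviest directions, and stops at a random threshold.

> **Algorithm 1 (Randomized Majority).** Ties are broken in a fixed order.
>
> 1. Compute the Majority node $m$. If it is a leaf, return it.
> 2. Re-root the tree at $m$, and let $b_v$ be the weight of the subtree $T_v$ of $v$. List the children $v_1,v_2,\dots$ of $m$ by decreasing weights $b_1\ge b_2\ge\cdots$. Missing children have weight $0$.
> 3. With probability $\eta=\dfrac{b_3^2}{b_3^2+2(\gamma-b_3)}$, return $m$.
> 4. Draw $i\in\{1,2\}$ uniformly and, independently, $t\in[\theta,\frac12]$ with density $2\lambda/t$.
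> 5. If $b_i<t$, return $m$. Otherwise go to $v_i$, and keep moving to the heaviest child $c$ as long as it exists and $b_c\ge t$. Return the last node reached.

Step 3 is well defined because $b_3\le\frac13<\gamma$.

**Theorem 4.4.** *Algorithm 1 runs in time $\mathcal O(|\mathcal N|)$. For every hierarchy, every posterior and every reasonable distance $C$, its output distribution satisfies*
$$R_C(q)\le\rho^\star R_C^*,\qquad\rho^\star=1.6510\ldots$$

*Sketch of the proof.* Steps 4–5 satisfy the inequalities of Lemma 4.1 with $\kappa=\lambda$, except possibly for edges in a third direction at $m$. There the violation is at most $\frac76\lambda b_3^2$, and Step 3 removes it. The inequalities that Step 3 could break have slack at least $\lambda b_3^2$, which is enough. The full proof is in Appendix C.3.

**Theorem 4.5.** *For every even $K$ there is a hierarchy with $K$ leaves on which, for the uniform posterior, every $q\in\Delta(\mathcal N)$ has $\rho(q\mid p)\ge\rho^\star-3/K$.*

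The proof, in Appendix C.4, gives an explicit dual solution on a comb.

Without the distance assumption, only an additive guarantee is possible.

**Proposition 4.6.** *For every reasonable metric with values in $[0,1]$, we have $R_C(m)-R_C^*\le\frac12$. Over this class, no randomized rule guarantees a smaller constant, or any finite ratio.*

The proof is also in Appendix C.4.

### 4.3. Subset of nodes decoding

Now let $\mathcal H$ consist of the nonempty ancestor-closed sets of nodes, and identify a node $n$ with $\mathcal A(n)$. Here a reasonable distance is a pseudometric on $\mathcal H$ such that, for every leaf $l$,
$$h\,\triangle\,\mathcal A(l)\subseteq h'\,\triangle\,\mathcal A(l)\ \Longrightarrow\ C(h,l)\le C(h',l).\tag{2}$$
Examples are the Hamming distance $|h\triangle h'|$ and the Jaccard distance $J(h,h')=|h\triangle h'|/|h\cup h'|$ (Marczewski and Steinhaus, 1958). We also consider
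$$\mathrm{hF}_\beta(h,y)=\frac{(1+\beta^2)|h\cap y|}{|h|+\beta^2|y|}.$$
The loss $1-\mathrm{hF}_\beta$ satisfies (2), but is in general not a distance on $\mathcal H$.

**Theorem 4.7.** *Let the Bayes risk be taken over all such subsets.*

1. *Majority has universal ratio at most $2$. No rule has a smaller worst-case ratio, even if it is randomized and set-valued.*
2. *For $C=1-\mathrm{hF}_\beta$ with $\beta\ge1$, we have $R_C(m)\le(2+\beta^2)R_C^*$. This constant is sharp for Majority.*

The proof is in Appendix C.5.

**Summary of Contributions.** The optimal worst-case universal ratios are as follows.

| Candidates | Deterministic | Randomized |
|---|---|---|
| Leaves | $K-1$ | $2-2/K$ |
| Nodes | $2$ | $\rho^\star=1.6510\ldots$ |
| Subsets of nodes | $2$ | $2$ |

## 5. Estimated probabilities

A trained model supplies only an estimate $\hat p$ of the posterior. Accuracy at each node separately is enough, whatever the size of the hierarchy and the scale of the metric.

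**Proposition 5.1.** *Suppose $|\hat p(n)-p(n)|\le\varepsilon<\theta$ for every node $n$. Let $q$ be the output distribution of Algorithm 1 on $\hat p$. Then, for $\mathcal H=\mathcal N$,*
$$\rho(q\mid p)\le1+\frac{\lambda+4\varepsilon}{1-\varepsilon/\theta}.$$

The proof is in Appendix C.6.

## 6. Conclusion

Among reasonable distances, knowing the metric improves node decoding by a factor of at most $1.6510\ldots$, and this bound is sharp. Among deterministic rules, Majority already has the best worst-case guarantee. It remains open to find the optimal constant for each fixed depth, and for hierarchies that are not trees.

---

# Appendices

## A. Limitations

Our results are worst-case statements, and we report no experiments. The guarantee of Algorithm 1 holds in expectation over its random choices. The lower bound uses deep trees and specialist metrics, so a smaller constant may hold for a short list of benchmark metrics. Asymmetric costs are covered only by Proposition 4.6 and Theorem 4.7(2).

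## B. Metric definitions

The tree distance is the number of edges of $[h,h']$, and it clearly satisfies Definition 3.1. The other three losses in Proposition 3.2 have the form $1-s$, where
$$s(h,h')=\frac{2\,\omega(h\wedge h')}{\omega(h)+\omega(h')}.$$
Here $h\wedge h'$ is the lowest common ancestor, $0/0=1$, and $\omega\ge0$ is nondecreasing away from the root. Wu–Palmer uses the depth, Zhao uses $\omega(n)=\log(K/|\mathcal L(n)|)$, and $\mathrm{hF}_1$ uses the depth plus one. The triangle inequality for $1-s$ is a tree version of the relative-metric inequalities of Klamkin and Meir (1982). We give a direct proof.

*Proof of Proposition 3.2.* Replacing $\omega$ by $\omega+\varepsilon$ and passing to the limit, we may assume $\omega>0$. If $l\in\mathcal L(n)$, then $s(n,l)\ge s(\pi(n),l)$ because $x\mapsto2x/(x+\omega(l))$ is increasing. Otherwise $n\wedge l=\pi(n)\wedge l$, so $s(n,l)\le s(\pi(n),l)$. Thus $1-s$ is reasonable.

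Let nodes $x,y,z$ have $\omega$-values $X,Y,Z$. By symmetry, assume $u:=\omega(x\wedge y)\ge v:=\omega(y\wedge z)$. One of $x\wedge y$ and $y\wedge z$ is a common ancestor of $x$ and $z$, so $\omega(x\wedge z)\ge v$. It therefore suffices to prove
$$\frac{2v(X-Y)}{(X+Z)(Y+Z)}=\frac{2v}{Y+Z}-\frac{2v}{X+Z}\le1-\frac{2u}{X+Y}.$$
This is clear if $X\le Y$. If $X>Y$, the right side is at least $(X-Y)/(X+Y)$, since $u\le Y$. We conclude by
$$(X+Z)(Y+Z)\ge(X+v)(Y+v)=2v(X+Y)+(X-v)(Y-v)\ge2v(X+Y).\qquad\blacksquare$$

## C. Proofs

### C.1. The branch inequalities (Lemma 4.1)

For $h\in S$, let $S_h\subseteq S$ be the set of nodes whose path to $\mathcal N\setminus S$ passes through $h$. Then $a_S(h)=1-w(S_h)$, and $S_l=\{l\}$ for a leaf $l$.

**Necessity.** Fix a branch $S$. Define $C(h,h')$ to be

- $0$ if $h=h'$ or if both nodes are outside $S$;
- $2$ if both are in $S$, with $h\notin S_{h'}$ and $h'\notin S_h$;
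- $1$ otherwise.

Once $\mathcal N\setminus S$ is collapsed to a point, all distances between distinct points are $1$ or $2$. Hence $C$ is a pseudometric.

Along a path starting at a leaf outside $S$, the cost is $0$ until the path enters $S$, and $1$ afterwards. Along a path leaving a leaf in $S$, the cost is $1$ until the path turns away from the exit inside $S$, if it ever does, and $2$ afterwards. So (1) holds.

Every node outside $S$ has risk $w(S)$. A node $h\in S$ has risk
$$\big(1-w(S)\big)+\big(w(S_h)-w(h)\big)+2\big(w(S)-w(S_h)\big)=w(S)+a_S(h)-w(h).$$
Thus $R_C(q)=w(S)+\Phi_q(S)$ and $R_C^*\le w(S)$. A ratio of at most $1+\kappa$ forces $\Phi_q(S)\le\kappa w(S)$.

**Sufficiency.** Let $C$ be a reasonable distance with optimal node $o$. For $h\ne o$, let $B_h$ be the branch of nodes whose path to $o$ passes through $h$. Put
$$x_l=C(o,l),\qquad y_h=\min_{l\in B_h\cap\mathcal L}x_l .$$
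If $B_h$ contains no leaf, put $y_h=\infty$. The load inequality for $B_h$ then forces $q(h)=0$, and we omit such terms from all sums.

For the other nodes $h\neq o$, we bound $C(h,l)$ as follows.

- If $l\in B_h$, then $h\in[l,o]$, so $C(h,l)\le x_l$. If moreover $l=h$, then $B_h=\{h\}$ and $C(h,l)=0=x_l-y_h$.
- If $l\notin B_h$, take a leaf $l'\in B_h$ with $x_{l'}=y_h$. Then $h\in[l,l']$, so $C(h,l)\le C(l',l)\le x_l+y_h$.

Summing over $l$ gives
$$R_C(h)-R_C^*\le\big(1-w(B_h)-w(h)\big)\,y_h .$$

The values $y_h$ are nondecreasing away from $o$. For $t\ge0$, the set $\{h\ne o:y_h>t\}$ is therefore a disjoint union of a family $\mathcal S_t$ of branches not containing $o$. For $h\in S\in\mathcal S_t$ we have $S_h=B_h$, and every leaf $l\in S$ has $x_l>t$. Hence
$$R_C(q)-R_C^*\le\int_0^\infty\sum_{S\in\mathcal S_t}\Phi_q(S)\,dt\le\kappa\int_0^\infty\sum_{l:\,x_l>t}p(l)\,dt=\kappa R_C^*.\qquad\blacksquare$$

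### C.2. Leaf and deterministic decodings

*Proof of Proposition 4.2.* If $q$ is supported on leaves, then $\Phi_q(S)=\sum_{l\in S}q(l)(1-2p(l))$. All load inequalities thus follow from those of the branches $\{l\}$:
$$q(l)\big(1-2p(l)\big)\le\kappa\,p(l).\tag{3}$$
These remain necessary when the Bayes risk is taken over leaves, because another leaf lies outside $\{l\}$.

By (3), predicting $l$ has ratio $\max\{1,(1-p(l))/p(l)\}$. This is at most $K-1$ for argmax, and equals $K-1$ for every leaf when $p$ is uniform.

For randomized rules, return a leaf of probability at least $\frac12$ if there is one. Otherwise take $q(l)\propto p(l)/(1-2p(l))$. Then (3) holds with
$$\kappa^{-1}=\sum_l\frac{p(l)}{1-2p(l)}\ge\frac1{1-2/K},$$
by Jensen's inequality. Conversely, for uniform $p$, some leaf has $q(l)\ge1/K$, which forces $\kappa\ge1-2/K$. $\blacksquare$

*Proof of Proposition 4.3.* The formula for leaves follows from (3). Let $h$ be internal. A branch $S\ni h$ has its complement inside a component $Z$ of $\mathcal T-h$. Its load is $w(Z)$, and $w(S)\ge1-w(Z)$, with equality for the branch $\mathcal N\setminus Z$. The least admissible $\kappa$ is therefore $a(h)/(1-a(h))$.

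If $m$ is a leaf, its ratio is $1$. Otherwise $a(m)\le\frac12$, so its ratio is at most $2$. For an internal node $h\ne m$, the component of $\mathcal T-h$ containing $m$ includes everything outside one component of $\mathcal T-m$. Thus $a(h)\ge\frac12$, and $h$ is no better than $m$. Among leaves, argmax is best.

Finally, take the complete binary tree with four equally likely leaves. Its internal nodes have ratio $2$ and its leaves have ratio $3$. $\blacksquare$

### C.3. The upper bound (Theorem 4.4)

The algorithm makes a constant number of tree traversals. If $m$ is a leaf, the ratio is $1$ by Proposition 4.3, so assume that $m$ is internal. Throughout this proof the tree is rooted at $m$. Its branches are the sets $T_v$ and $\mathcal N\setminus T_v$ for $v\ne m$, and every such $v$ has $b_v\le\frac12$.

For $i\in\{1,2\}$, let $P_i$ be the path that starts at $v_i$ and follows heaviest children. Let $q_0$ be the output distribution of Steps 4–5. It is supported on $\{m\}\cup P_1\cup P_2$, each pair $(i,t)$ has density $\lambda/t$, and $q=(1-\eta)q_0+\eta\delta_m$. Define
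$$\Psi(S)=\sum_{h\in S}q_0(h)\,a_S(h)\ \ge\ \Phi_{q_0}(S),\qquad G(s)=\int_\theta^{\max(s,\theta)}\frac{1-t}t\,dt .$$
The equation for $\theta$ gives $G(\frac12)=\frac12$. The integrand is at least $1$ on $[\theta,\frac12]$, so
$$G(s)\le s\qquad(0\le s\le\tfrac12).\tag{4}$$

Put $x_i=\frac12-\max(b_i,\theta)$ for $i\in\{1,2\}$. Then
$$x_1+x_2\ge b_3.\tag{5}$$
Indeed, if $b_2\ge\theta$, the left side is $1-b_1-b_2$. Otherwise $x_2=\frac12-\theta>\theta>b_3$.

**Part 1: the branches $T_v$.** If $v\notin P_1\cup P_2$, then $\Psi(T_v)=0$. If $v\in P_i$, the output $h$ lies in $T_v$ exactly for the draws $(i,t)$ with $t\le b_v$. For these draws $a_{T_v}(h)=1-b_h\le1-t$. In both cases,
$$\Phi_q(T_v)\le\Psi(T_v)\le\lambda G(b_v)\le\lambda b_v.\tag{6}$$

For the remaining branches we study the excess
$$E(v)=\Psi(\mathcal N\setminus T_v)-\lambda(1-b_v).$$
If $v\notin P_1\cup P_2$ and $v'\in T_v$, then $\Psi(\mathcal N\setminus T_{v'})=\Psi(\mathcal N\setminus T_v)$, because $q_0(T_v)=0$. Therefore
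$$E(v')\le E(v).\tag{7}$$

**Part 2: nodes on the two paths.** Let $v\in P_j$ and $\{j,k\}=\{1,2\}$. We claim that
$$E(v)\le0,\qquad\text{and}\qquad E(v)\le-\lambda b_3^2\ \text{ if }b_j\ge\theta.\tag{8}$$
Put $S=\mathcal N\setminus T_v$. A draw $(j,t)$ with $t\le b_v$ contributes nothing to $\Psi(S)$. A draw $(j,t)$ with $t>b_v$ stops at a strict ancestor $h$ of $v$. Then $a_S(h)$ is the weight of the next subtree along $P_j$, which is less than $t$. A draw $(k,t)$ gives $a_S(h)\le1-t$; this includes the output $m$, for which $a_S(m)=b_j\le\frac12$.

These bounds integrate to at most $\lambda(\frac12-b_v)+\lambda G(\frac12)=\lambda(1-b_v)$. Using the exact value $b_j$ whenever the output is $m$, we obtain $E(v)\le-\lambda\sigma$, where
$$\sigma=\int_{1/2-x_j}^{1/2}\frac{t-b_j}t\,dt+\int_{1/2-x_k}^{1/2}\frac{1-t-b_j}t\,dt\ \ge0.$$
If $b_j\ge\theta$, then $b_j=\frac12-x_j$. Since $1/t\ge2$,
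$$\sigma\ge2\int_0^{x_j}u\,du+2\int_{x_j}^{x_j+x_k}u\,du=(x_1+x_2)^2\ge b_3^2$$
by (5). This proves (8).

**Part 3: (8) holds for all $v\in T_{v_j}$, $j\in\{1,2\}$.** By (7) and Part 2, it suffices to show $E(v)\le E(u)$ when $v\notin P_j$ is a child of $u\in P_j$. Let $c$ be the heaviest child of $u$, so that $b_v\le b_c$ and $b_v+b_c\le b_u$. Separating the outputs outside $T_u$, at $u$, and in $T_c$ gives
$$\Psi(\mathcal N\setminus T_v)=\Psi(\mathcal N\setminus T_u)+q_0(u)\,b_v+\Psi(T_c).$$
Hence
$$E(v)-E(u)=q_0(u)\,b_v+\Psi(T_c)-\lambda(b_u-b_v).$$
We show that this is nonpositive in three cases.

- If $b_u\le\theta$, the first two terms vanish.
- If $b_c\le\theta<b_u$, then $\Psi(T_c)=0$ and $q_0(u)=\lambda\ln(b_u/\theta)\le\lambda$. We conclude by $b_v\le b_u-b_v$.
- If $b_c>\theta$, put $\delta=b_u-b_c\ge b_v$ and $\Lambda=\ln(b_u/b_c)$, so that $q_0(u)=\lambda\Lambda$. By (6) and (4),
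$$\Psi(T_c)\le\lambda G(b_c)=\lambda\big(G(b_u)-\Lambda+\delta\big)\le\lambda(b_u-\Lambda+\delta).$$
Thus $E(v)-E(u)\le\lambda\big(2\delta-(1-\delta)\Lambda\big)$. Convexity of $1/t$ gives $\Lambda\ge2\delta/(b_u+b_c)$, and $b_u+b_c=2b_u-\delta\le1-\delta$. The difference is again nonpositive.

**Part 4: the other directions.** Let $v\in T_{v_j}$ with $j\ge3$. We claim that
$$E(v)\le\tfrac76\lambda b_3^2.\tag{9}$$
By (7), assume $v=v_j$. Then $\Psi(\mathcal N\setminus T_v)\le\Psi(T_{v_1})+\Psi(T_{v_2})+b_3\,q_0(m)$. Direct integration gives
$$G(b_i)=\tfrac12+x_i+\ln(1-2x_i),\qquad q_0(m)=-\lambda\sum_{i=1}^2\ln(1-2x_i).$$
With (6) and $b_v\le b_3$, this yields
$$E(v)/\lambda\le b_3+f(x_1)+f(x_2),\qquad f(x)=x+(1-b_3)\ln(1-2x).$$
The function $f$ is concave on $[0,\frac12)$, and decreasing because $b_3\le\frac13$. By (5),
$$\frac{E(v)}\lambda\le b_3+2f\Big(\frac{b_3}2\Big)=2\sum_{n\ge2}\frac{b_3^n}{n(n-1)}\le b_3^2\Big(1+\frac{b_3}{3(1-b_3)}\Big)\le\frac76b_3^2 .$$

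**Part 5: mixing with $m$.** Let $S=\mathcal N\setminus T_v$ with $v\in T_{v_j}$, for any $j$. Since $a_S(m)=b_j$ and $w(S)\ge1-b_j$,
$$a_S(m)-\lambda w(S)\le(1+\lambda)(b_j-\gamma).$$
As $\eta/(1-\eta)=b_3^2/(2(\gamma-b_3))$, we obtain
$$\frac{\Phi_q(S)-\lambda w(S)}{1-\eta}\le E(v)+\frac{(1+\lambda)b_3^2}2\cdot\frac{b_j-\gamma}{\gamma-b_3}.\tag{10}$$
We check that the right side is nonpositive.

- If $j\ge3$, the last fraction is at most $-1$. We conclude by (9), because $\lambda\le\frac34$ gives $\frac76\lambda\le\frac{1+\lambda}2$.
- If $j\le2$ and $b_j\le\gamma$, both terms are nonpositive by (8).
- If $j\le2$ and $b_j>\gamma$, then $E(v)\le-\lambda b_3^2$ by (8). It suffices to show $b_j-\gamma\le2\gamma(\gamma-b_3)$. Since $2b_3\le1-b_j$, this follows from $(1-\gamma)b_j\le2\gamma^2$. Finally, $(1-\gamma)b_j<0.303<0.310<2\gamma^2$.

Together with (6), this gives $\Phi_q(S)\le\lambda w(S)$ for every branch. Lemma 4.1 completes the proof. $\blacksquare$

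### C.4. Lower bounds on the comb

The *comb* is a path $s_1,\dots,s_K$ rooted at $s_1$, with a leaf $l_j$ attached to each $s_j$. We give it the uniform posterior.

*Proof of Theorem 4.5.* Suppose $\rho(q\mid p)=1+\kappa<\infty$. Draw $h\sim q$. If $h\in\{s_j,l_j\}$, put $X=j/K$ and $X'=(K+1-j)/K$.

For $x\in[\frac12,1)$, the set $\{s_j,l_j:j\le Kx\}$ is a branch of weight at most $x$. In its load, $s_j$ has coefficient $1-j/K$, and $l_j$ has coefficient $1-2/K\ge1-j/K-1/K$. By Lemma 4.1,
$$\mathbb E\big[(1-X)\mathbf 1\{X\le x\}\big]\le\kappa x+1/K.\tag{11}$$
The mirror-image branches give the same inequality for $X'$.

Put $M=2\lambda=1/(1-\theta)$, so that $M-1=M\theta$. Let $\nu$ be the measure with an atom of mass $2(M-1)$ at $\frac12$ and density $(M-1)/(1-x)^2$ on $(\frac12,1-\theta)$. Its tail $F(x)=\nu([x,1])$ satisfies
$$F(x)=M\quad(x\le\tfrac12),\qquad(1-x)F(x)=\max\{0,1-Mx\}\quad(\tfrac12<x\le1).$$
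Its first moment is
$$\int x\,d\nu=M-\int(1-x)\,d\nu=M-(M-1)\Big(1+\ln\frac1{2\theta}\Big)=1-\theta.$$
Integrating both versions of (11) against $\nu$ and adding, we get
$$\mathbb E\big[(1-X)F(X)+(1-X')F(X')\big]\le2\kappa(1-\theta)+2M/K.$$

Since $K$ is even, exactly one of $X,X'$ is at most $\frac12$. If it is $X$, the bracket is at least
$$M(1-X)+1-MX'=1-M/K,$$
and the other case is symmetric. Therefore $\kappa\ge\lambda(1-3M/K)=\lambda-6\lambda^2/K\ge\lambda-3/K$. $\blacksquare$

*Proof of Proposition 4.6.* Let $o\ne m$, and let $Z$ be the component of $\mathcal T-m$ containing $o$. For $l\notin Z$, (1) gives $C(m,l)\le C(o,l)$. Hence $R_C(m)-R_C(o)\le w(Z)\le\frac12$.

On the comb, consider $C_o(h,l)=\mathbf 1\{h\notin[l,o]\}$ for $o=s_1$ and $o=s_K$. Both metrics are reasonable and have Bayes risk $0$. The two risks of $s_j$ are $(j-1)/K$ and $(K-j)/K$. Both risks of a leaf are $1-1/K$. So every $q$ has risk at least $\frac12-\frac1{2K}$ under one of the two metrics. $\blacksquare$

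### C.5. Subset of nodes decoding (Theorem 4.7)

For nodes $n$ and $l$, the set $\mathcal A(n)\triangle\mathcal A(l)$ consists of the lower endpoints of the edges of $[n,l]$. Thus (2) implies (1).

**A coupling.** Represent the leaves by half-open arcs of lengths $p(l)$ on a circle of length $1$, keeping the leaves of each component of $\mathcal T-m$ consecutive. Let $Y$ and $Y'$ be the leaves at a uniform point and at its antipode. Both have law $p$. They never lie in the same component, since each component has weight at most $\frac12$. So $m\in[Y,Y']$, and (1) gives
$$2R_C(m)\le\mathbb E\big[C(Y',Y)+C(Y,Y')\big].$$
Consequently $R_C(m)\le\tau R_C^*$ whenever, for all $o\in\mathcal H$ and all leaves $y,y'$,
$$C(y,y')+C(y',y)\le\tau\big(C(o,y)+C(o,y')\big).\tag{12}$$

**Statement 1.** A pseudometric satisfies (12) with $\tau=2$.

For the lower bound, take a star with $K\ge4$ equally likely leaves, and suppose $q$ has ratio $\rho\le2$. Let $k$ be the random number of leaves in the prediction. Its Hamming risk is $1+k-2k/K\ge1+k/2$, whereas the root has risk $1$. Hence $\mathbb E[k]\le2$.

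Now put two distinct sets at distance $1$ if they share a leaf, and at distance $2$ otherwise. This is a distance satisfying (2). The full tree has risk $1$, while $q$ has risk at least $2(1-\mathbb E[k]/K)$. Thus $\rho\ge2-4/K$.

**Statement 2.** Let $C=1-\mathrm{hF}_\beta$ and $\alpha=1/(1+\beta^2)\le\frac12$. Then
$$C(h,y)=\frac e{|h\cap y|+e},\qquad e=\alpha|h\setminus y|+(1-\alpha)|y\setminus h|.$$
Since $e\ge\alpha|h\triangle y|$, we have $C(h,y)\ge\psi(J(h,y))$, where $\psi(x)=x/(1+\beta^2-\beta^2x)$ is increasing and convex on $[0,1]$. Put $d=J(y,y')$. The triangle inequality for $J$ gives
$$C(o,y)+C(o,y')\ge2\psi(d/2)=\frac{2d}{2+\beta^2(2-d)}.$$
The two values of $e$ in $C(y,y')$ and $C(y',y)$ add up to $|y\triangle y'|$. By concavity in $e$,
$$C(y,y')+C(y',y)\le\frac{2d}{2-d}.$$
For $d>0$, the quotient of these two bounds is $\beta^2+2/(2-d)\le2+\beta^2$. So (12) holds with $\tau=2+\beta^2$, the case $d=0$ being trivial.

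For sharpness, attach two chains of $D$ nodes to the root, and give each of the two leaves probability $\frac12$. Majority returns the root, whose risk $(1-\alpha)D/(1+(1-\alpha)D)$ tends to $1$. The full tree has risk $\alpha D/(D+1+\alpha D)$, which tends to $1/(2+\beta^2)$. $\blacksquare$
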